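\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\BR}{\mathbb R}
\newcommand{\BZ}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\TV}{d_{TV}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\vc}{vc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\diag}{diag}

\title{Properly Learning Mixtures of Gaussians Is NP-Hard in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

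\begin{document}
\maketitle

\begin{abstract}
We study the time needed to learn a mixture of $k$ Gaussians in total variation distance when the output must itself be a small mixture. We prove that this problem is NP-hard, under randomized reductions, already in \emph{two} dimensions. This holds even when the samples come exactly from a mixture of $k$ Gaussians, the learner may draw any polynomial number of them, and it may output $\Lambda k$ components for an arbitrary constant $\Lambda$. Thus, unless $\mathsf{NP}=\mathsf{RP}$, the private learner of Ashtiani, Majid and Narayanan~\cite{AMN24} has no polynomial-time counterpart in any dimension $d\ge2$, with or without privacy. The known statistical query and cryptographic lower bounds need the dimension to grow. The obstacle is the size of the output: with polynomially many output components, planar mixtures can be learned privately in polynomial time. The proof combines a periodic pattern that has two very different Gaussian representations with the method of \emph{hypergraph containers}. It also shows that covering points in the plane by the fewest lines is hard to approximate within any constant.
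\end{abstract}

\section{Introduction}

A \textbf{Gaussian Mixture Model} (GMM) summarizes a distribution by a short list of weights, means and covariances. The shortness of this list is much of the reason to use the model. In low dimension a histogram can already estimate a density, and one fits a mixture to get a compact description whose parts can be interpreted. The formal version of this goal is \emph{proper learning}: given samples from a mixture of $k$ Gaussians, find a mixture of $k$ Gaussians that is close to it.

Proper learning needs few samples. In $d$ dimensions, $\widetilde\Theta(kd^2/\alpha^2)$ samples are necessary and sufficient for total variation error $\alpha$~\cite{ABH+20}. Ashtiani, Majid and Narayanan~\cite{AMN24} showed that roughly $kd^2+k^{1.5}d^{1.75}+k^2d$ samples suffice even under differential privacy. Both algorithms search a set of candidate mixtures whose size is exponential in $k$.

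The usual evidence that such a search cannot be avoided, and the evidence given in~\cite{AMN24}, consists of statistical query and cryptographic lower bounds~\cite{DKS17,BRST21,GVV22}. These hide a direction in a space of growing dimension. In fixed dimension no direction can be hidden, and the density itself can be estimated in polynomial time. We ask whether a small mixture that fits the density can then also be found. The following definition allows the learner some extra components. A \emph{$k$-GMM} is a mixture of at most $k$ Gaussians.

\begin{defn}[Learning with blow-up $\Lambda$]
An algorithm \emph{learns $d$-dimensional GMMs with blow-up $\Lambda$} if, given $k$, $\alpha$ and i.i.d.\ samples from any $k$-GMM $f$ on $\BR^d$, it outputs with probability at least $2/3$ a $\Lambda k$-GMM $g$ with $\TV(f,g)\le\alpha$. Proper learning is the case $\Lambda=1$.
\end{defn}

Learners are randomized Turing machines. They may read as many samples, and as many digits of each sample, as their running time allows. They output rational parameters.

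\subsection{Results}

Our main result answers the question negatively in every dimension above one.

\begin{theorem}\label{thm:main}
Fix any $d\ge2$ and $\Lambda\ge1$. Unless $\mathsf{NP}=\mathsf{RP}$, no algorithm learns $d$-dimensional GMMs with blow-up $\Lambda$ in time $\poly(k,1/\alpha)$. Under the randomized Exponential Time Hypothesis, there is $c=c(\Lambda)>0$ such that no algorithm does so in time $2^{(k/\alpha)^c}$.
\end{theorem}

The theorem involves no noise, misspecification or privacy constraint, so it applies to agnostic and private learners as well. The hard mixtures are not numerically extreme: their means, their covariance eigenvalues and the inverses of these eigenvalues are all at most $\poly(k)$. The accuracy used is $\alpha=1/\poly(k)$.

Theorem~\ref{thm:main} follows from a statement about model selection. The number of components needed by a \emph{known} planar density cannot be approximated within any constant, even with an exponential gap between the two accuracies.

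\begin{theorem}\label{thm:gap}
For every $\Lambda\ge1$ there is a randomized polynomial-time algorithm that maps a 3-CNF formula to numbers $n,k,\alpha$ and a density $f$ on $\BR^2$. Here $n$ is at least the size of the formula, and $n$, $k$ and $1/\alpha$ are polynomial in that size. The density can be evaluated and sampled, up to error $2^{-n}$, in time $\poly(n)$. With probability at least $0.99$:
\begin{enumerate}
\item if the formula is satisfiable, then $\TV(f,g)\le 2^{-n}$ for some $k$-GMM $g$;
\item if it is not, then $\TV(f,g)>\alpha$ for every $\Lambda k$-GMM $g$.
\end{enumerate}
\end{theorem}

The combinatorial half of the proof also applies to the classical \emph{point-line cover} problem, which asks for the fewest lines that cover a given finite set of points in the plane.

\begin{theorem}\label{thm:plc}
Unless $\mathsf{NP}=\mathsf{RP}$, point-line cover has no polynomial-time approximation within any constant factor.
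\end{theorem}

Finally, we record that the limit on the number of components is the only source of difficulty. This is a combination of standard tools.\foot{}

\begin{proposition}\label{prop:improper}
There is an $(\eps,\delta)$-differentially private algorithm that, given samples from a $k$-GMM on $\BR^2$, outputs with probability $2/3$ a $\poly(k/\alpha)$-GMM within total variation distance $\alpha$. Its sample size is $\poly(k,1/\alpha,1/\eps,\log(1/\delta))$, and its running time is polynomial in this and the bit length of the samples.
\end{proposition}

We do not settle the case $d=1$.

\subsection{Related work}

Proper learners for GMMs were given in~\cite{FOS06,DK14,SOAJ14,LS17,ABH+20}, and private ones in~\cite{AAL21,AAL24,AMN24}. None runs in time polynomial in $k$. He and Cheng~\cite{HC26} recently gave a rate-optimal proper estimator for location mixtures, which runs in polynomial time for each fixed $k$.

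Polynomial time is possible if the output is relaxed. Univariate GMMs can be learned by piecewise polynomials~\cite{CDSS14}. Do and Dao~\cite{DD26} learn mixtures with identity covariance improperly in time $\poly(d,k,1/\alpha)$. Two works are closest to ours. Bhaskara, Suresh and Zadimoghaddam~\cite{BSZ15} learn axis-aligned mixtures in fixed dimension with $O(k/\alpha^3)$ components, by finding sparse solutions of nonnegative linear systems. They also derive hardness from set cover, but for arbitrary nonnegative matrices rather than for Gaussians. Liu, Li and Moitra~\cite{LLM22} learn univariate mixtures with $\widetilde O(k)$ components. They conjecture that learning and model selection become hard when the number of components is not relaxed. Their conjecture concerns the line. Theorems~\ref{thm:main} and~\ref{thm:gap} prove its analogue in every higher dimension.

Separations between proper and improper learning go back to Pitt and Valiant~\cite{PV88}. Planar $k$-means~\cite{MNV12} and maximum likelihood for mixtures of spherical Gaussians~\cite{TD18} are NP-hard. Those results concern worst-case point sets, and say nothing about samples drawn from a GMM.

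Point-line cover is NP-hard~\cite{MT82}, and the strongest earlier inapproximability result that we know of is APX-hardness~\cite{KAR00,BHN01}. The container method is due to Balogh, Morris and Samotij~\cite{BMS15} and Saxton and Thomason~\cite{ST15}. The idea of applying it to random subsets of a point-line configuration comes from Balogh and Solymosi~\cite{BS18}. Localizing a mixture by a Gaussian window is used in~\cite{LLM22}, and thinning it by moment matching is classical~\cite{GV01}.

\section{Technical overview and roadmap}

\subsection{The precision barrier}

A reduction must hand the learner a density $f$ that, for a satisfiable formula, cannot be told apart from a true $k$-GMM. If the learner draws $(k/\alpha)^{100}$ samples, we must represent $f$ with error below $(\alpha/k)^{100}$. The learner only has to represent it with error $\alpha$.

This difference destroys the obvious gadgets. Suppose we build $f$ from simple shapes, such as rectangles, and expand each shape in Gaussians. Each shape costs us a power of $\log k$ components, while the evident lower bound for the learner is one component per shape. The loss is larger than the hardness gap of set cover. So the main part of our representation must consist of \emph{exact} Gaussians, whose number does not depend on the precision. Yet $f$ must not reveal which of these Gaussians to use.

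\subsection{Overview of the hard density}

\paragraph{A pattern with two representations:}
Consider the periodic function
\[
\Gamma(u,s)=\cos2\pi(s+u)+\cos2\pi(s-u)+\cos4\pi s .
\]
The function $3+\Gamma$ is a sum of three nonnegative ridge functions of the form $1+\cos$. Each of these is a mixture of very long and thin Gaussians, which we call \emph{needles}. One needle passes through many periods, so $3+\Gamma$ needs almost no components per unit area.

The three cosines are never minimal together, and in fact $\Gamma\ge-3/2$. So we may also write $3+\Gamma=(2+\Gamma)+1$, and represent $2+\Gamma$ by a lattice of small round Gaussians. This costs a constant number of components per unit area, and it frees one unit of flat density for other uses.

To pass the precision barrier, we fix a lattice mixture $\Pi$ that is within a small \emph{constant} of $2+\Gamma$, and take $\Pi$ itself as the pattern. The expensive representation is then exact. The discrepancy $\Pi-2-\Gamma$ is a sum of cosines with tiny amplitudes, so it can be absorbed by more needles in the cheap representation. High precision multiplies only the cost of the needles, and we make that cost negligible by making the needles long.

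\paragraph{From the pattern to a covering problem:}
Start with a set of lines and a set of points, each point lying on $r$ of the lines. Put a narrow strip carrying the pattern along every line, and subtract a bump of height $1/2$ at every point. Repeat the picture periodically, so that needles can be long. Given a cover of the points, we use the lattice on the strips of the cover and take each bump out of the freed flat density. On all other strips we use needles.

\paragraph{Why every good mixture contains a cover:}
We must handle mixtures with arbitrary covariances. Look at one strip through a Gaussian window a few periods wide. The pattern has average $3$, but its average along the troughs of any one cosine is $2$. A component that is spread across these troughs has the same average on them as it has overall. So one unit of mass must be \emph{aligned} with each of the three families of troughs.

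A component aligned with two families is short. If the window contains little mass from short components, then all three units of mass are in needles. The needles continue through the nearby crossings at full height. This cannot happen for all $r$ strips through a point, because there the density averages only $3r-1/2$. So the strips that use short components form a cover. Altogether we lose a factor of $O(\log^3r)$, which does not depend on $k$.

\paragraph{Hardness of covering by lines:}
It remains to make the covering problem hard within a factor $\Omega(r)$. We start from vertex cover in an $r$-uniform hypergraph, and give each vertex $v$ the family of lines $a+vb=c$. Every grid point $(a,b)$ lies on one line for each vertex, so it carries a copy of the whole hypergraph. We keep a sparse random set of lines, and ask to cover the points at which the surviving lines form exactly one hyperedge. The container theorem shows that the sparsification does not create cheap covers.

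\subsection{Roadmap}

Appendix~\ref{sec:prelim} collects the results that we quote and some facts about Gaussians. Appendix~\ref{sec:lines} treats covering by lines and proves Theorem~\ref{thm:plc}. Appendix~\ref{sec:density} defines the hard density. Appendices~\ref{sec:upper} and~\ref{sec:lower} bound the number of components that it needs from above and below. Appendix~\ref{sec:finish} proves Theorems~\ref{thm:main} and~\ref{thm:gap}, and Appendix~\ref{sec:improper} proves Proposition~\ref{prop:improper}.

\appendix

\section{Preliminaries}\label{sec:prelim}

\subsection{Hypergraphs}

We write $\vc(H)$ for the size of a smallest vertex cover of a hypergraph $H$.

\begin{theorem}[\cite{DGKR05}]\label{thm:dgkr}
For every fixed $r\ge3$ it is NP-hard, given an $r$-uniform hypergraph $H$ and an integer $t\ge1$, to distinguish $\vc(H)\le t$ from $\vc(H)\ge rt/2$.
\end{theorem}

The next statement is the container theorem with every codegree bounded by the largest codegree of a pair.

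\begin{theorem}[{\cite[Corollary 3.6]{ST15}}]\label{thm:containers}
For every $r$ there is $c_r>0$ with the following property. Let $0<\theta\le c_r$ and $0<\zeta<1/2$. Let $G$ be an $r$-uniform hypergraph on $V$ with average degree $\bar d>0$, in which every pair of vertices lies in at most $c_r\zeta\theta^{r-1}\bar d$ edges. Then there is a family $\cC$ of subsets of $V$ such that:
\begin{enumerate}
\item every independent set of $G$ is contained in a member of $\cC$;
\item every member of $\cC$ contains at most a $\zeta$ fraction of the edges of $G$;
\item $\log|\cC|\le c_r^{-1}\theta|V|\log(1/\zeta)\log(1/\theta)$.
\end{enumerate}
\end{theorem}

\subsection{Gaussian Sums}

Let $\varphi_\Sigma$ be the centered Gaussian density on $\BR^2$ with covariance $\Sigma$. For a number $\sigma$ we abbreviate $\varphi_{\sigma^2I}$ to $\varphi_\sigma$, and we write $\psi_\sigma$ for the density of $N(0,\sigma^2)$ on $\BR$. A \emph{Gaussian sum} is a finite sum of \emph{terms} $w\,\varphi_\Sigma(\cdot-z)$ with $w>0$. We call $w$ the mass of the term. A \emph{$\Sigma$-mixture} is a function $\nu*\varphi_\Sigma$, where $\nu$ is a finite nonnegative measure.

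\begin{fact}\label{fact:product}
For $i=1,2$, let $G_i(y)=\int e^{-(y-z)^\top A_i(y-z)/2}\,d\nu_i(z)$, with $\nu_i\ge0$ and $A_i\succeq0$. If $A_1+A_2\succ0$ and $G_1G_2$ is integrable, then $G_1G_2$ is an $(A_1+A_2)^{-1}$-mixture.
\end{fact}

\begin{fact}\label{fact:poisson}
For $\sigma\ge1$ and every $t\in\BR$, we have $\big|\sum_{j\in\BZ}\psi_\sigma(t+j)-1\big|\le e^{-\sigma^2}$.
\end{fact}

The first fact follows by completing the square, and the second by Poisson summation. We also use that, by Markov's inequality, a term has at least half of its mass within distance $2\|\Sigma\|^{1/2}$ of its mean.

\begin{lemma}\label{lem:discretize}
Let $G$ be a $\Sigma$-mixture and $U\subset\BR^2$ a bounded measurable set. Let $U^+$ be the set of points within distance $4\|\Sigma\|^{1/2}$ of $U$. For every integer $n\ge2$ there is a Gaussian sum $G'$ with at most $n^4\area(U^+)/\sqrt{\det\Sigma}$ terms, each with covariance $\Sigma$ and mean in $U^+$, such that
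\[
\|G-G'\|_1\le2\int_{\BR^2\setminus U}G+\frac{2\|G\|_1}{\sqrt{(n^2+1)!}} .
\]
\end{lemma}

\begin{proof}
Write $G=\nu*\varphi_\Sigma$. The part of $\nu$ at distance more than $2\|\Sigma\|^{1/2}$ from $U$ has mass at most $2\int_{\BR^2\setminus U}G$, and we discard it. Tile the plane by translates of $\Sigma^{1/2}[0,1)^2$. The tiles that carry the rest of $\nu$ lie in $U^+$, so there are at most $\area(U^+)/\sqrt{\det\Sigma}$ of them.

On each tile, Carath\'eodory's theorem replaces $\nu$ by a nonnegative measure on the closed tile that has at most $\binom{n^2+2}{2}\le n^4$ atoms and the same moments up to degree $D=n^2$. To bound the error, change coordinates so that $\Sigma=I$ and the tile is centered at the origin. The $j$th derivative of $\varphi_1$ in a unit direction has $L^1$ norm at most $\sqrt{j!}$. So for $|z|\le1$, the function $\varphi_1(\cdot-z)$ is within $1/\sqrt{(D+1)!}$ in $L^1$ of its Taylor polynomial of degree $D$ in $z$. The two measures integrate this polynomial to the same function.
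\end{proof}

\section{Covering Points by Lines}\label{sec:lines}

We identify a pair of integers $(v,c)$ with the line $\{(a,b):a+vb=c\}$, and call $v$ its \emph{slope}.

\begin{defn}
An \emph{$r$-line system} consists of an integer $B$, a set of lines $\cL\subset\{1,\dots,B\}\times\{0,\dots,B-1\}$ and a set of points $\cP\subset\{0,\dots,B-1\}^2$, such that:
\begin{enumerate}
\item every point of $\cP$ lies on exactly $r$ lines of $\cL$;
\item $a+vb<B$ for every $(a,b)\in\cP$ and every slope $v$ that occurs in $\cL$.
\end{enumerate}
We write $\opt$ for the smallest number of lines of $\cL$ that cover $\cP$, and $\opt^*$ for the smallest number of arbitrary lines that cover $\cP$.
\end{defn}

\begin{proposition}\label{prop:lines}
Fix $r\ge3$. There is a randomized polynomial-time algorithm that maps an $r$-uniform hypergraph $H$ with at least one edge to an integer $\mu\ge1$ and an $r$-line system with polynomially bounded $B$. With probability at least $0.99$,
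\[
\tfrac18\mu\vc(H)\le\opt\le2\mu\vc(H)\qquad\text{and}\qquad\opt^*\ge\tfrac1{32}\mu\vc(H).
\]
\end{proposition}

\begin{proof}
Let $H$ have vertex set $[q]$ and $m\le q^r$ edges. By adding isolated vertices, we may assume that $q$ is large in terms of $r$. Asymptotic notation in this proof refers to $q\to\infty$. Set
\[
\theta=q^{-6r-4},\qquad p=q^2\theta,\qquad B_0=q^{r+2}\theta^{1-r},\qquad B=2qB_0,\qquad\mu=pB.
\]
Note that
\begin{equation}\label{eq:mpr}
mp^r\le q^{4r+2}\theta/B_0=2q^{4r+3}\theta/B .
\end{equation}
Let $V=[q]\times\{0,\dots,B-1\}$ and $\Omega=\{0,\dots,B/2-1\}\times\{0,\dots,B_0-1\}$. For $z=(a,b)\in\Omega$ and $v\in[q]$, the line $\ell_v(z)=(v,a+vb)$ belongs to $V$. Put each line of $V$ into $\cL$ independently with probability $p$. Let $\cP$ be the set of $z\in\Omega$ for which $\{v:\ell_v(z)\in\cL\}$ is an edge of $H$. This is an $r$-line system.

\medskip\noindent\emph{Upper bound.}
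The lines of $\cL$ whose slopes lie in a minimum vertex cover of $H$ cover $\cP$. By a Chernoff bound, there are at most $2\mu\vc(H)$ of them with probability $1-o(1)$.

\medskip\noindent\emph{Lower bound on $\opt$.}
Let $G$ be the hypergraph on $V$ with an edge $\{\ell_v(z):v\in e\}$ for every $z\in\Omega$ and every edge $e$ of $H$. Two lines meet in at most one point. So $G$ has $m|\Omega|$ edges, its average degree is $\bar d=rmB_0/(2q)$, and each pair of vertices lies in at most $m$ edges. For $\zeta=1/(4m)$ we have $c_r\zeta\theta^{r-1}\bar d=c_rrq^{r+1}/8\ge m$. Theorem~\ref{thm:containers} gives a family $\cC$, which does not depend on $\cL$, with $\log|\cC|=O(\theta qB\log^2q)=o(\mu)$.

Each $C\in\cC$ contains at most $|\Omega|/4$ edges. Hence for at least $3|\Omega|/4$ points $z$, the set $\{v:\ell_v(z)\notin C\}$ is a vertex cover of $H$. A line of $V$ contains at most $B_0$ points of $\Omega$, so
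\[
|V\setminus C|\ge\frac{3|\Omega|}{4B_0}\vc(H)=\frac38B\vc(H).
\]
By a Chernoff bound and a union bound, with probability $1-|\cC|e^{-\mu/48}=1-o(1)$ we have $|\cL\setminus C|\ge\mu\vc(H)/4$ for every $C\in\cC$.

Call an edge of $G$ \emph{crowded} if its $r$ lines, and at least one more line through their common point, are in $\cL$. By \eqref{eq:mpr}, the expected number of crowded edges is at most $|\Omega|\cdot mp^r\cdot qp\le\mu q^{4r+3}\theta=o(\mu)$. So with probability $1-o(1)$ there are at most $\mu/8$ of them.

Now let $A\subset\cL$ cover $\cP$. Form $A'$ by adding to $A$ one line of each crowded edge. An edge of $G$ inside $\cL$ is either crowded or consists of all lines of $\cL$ through a point of $\cP$. In both cases it meets $A'$. So $\cL\setminus A'$ is independent and lies in some $C\in\cC$. Then $A'\supset\cL\setminus C$, and $|A|\ge\mu\vc(H)/4-\mu/8\ge\mu\vc(H)/8$.

\medskip\noindent\emph{Lower bound on $\opt^*$.}
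There are $O(h)$ primitive integer directions of maximum norm $h$. Hence $\Omega$ has $O\big(B^2\sum_{h\le B}h(B/h)^2\big)=O(B^4\log B)$ collinear triples. If three points of $\cP$ lie on a line outside $\cL$, then their $3r$ lines in $\cL$ are distinct. For a given triple this has probability at most $(mp^r)^3$. By \eqref{eq:mpr}, the expected number of such triples is $O(\mu q^{12r+7}\theta^2\log B)=o(\mu)$. So with probability $1-o(1)$ they involve at most $\mu/16$ points.

Given a cover by arbitrary lines, cover each of these points by its own line of $\cL$. A line of the cover that is outside $\cL$ contains at most two of the remaining points, and can be replaced by two lines of $\cL$. Thus $\opt\le2\opt^*+\mu/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plc}]
We have $\opt^*\le\opt$. By Theorem~\ref{thm:dgkr} and Proposition~\ref{prop:lines}, an approximation within a factor smaller than $r/128$ would give $\mathsf{NP}\subseteq\mathsf{BPP}$, and hence $\mathsf{NP}=\mathsf{RP}$. The constant $r$ is arbitrary.
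\end{proof}

\section{The Hard Density}\label{sec:density}

Fix an $r$-line system with $\cP\ne\emptyset$, where $r$ exceeds a large absolute constant. Let $n\ge B^2$ be an even integer that is sufficiently large in terms of $r$. Set
\[
\gamma=r^{-3},\qquad R=\sqrt{\ln(1/\gamma)},\qquad N=n^{44},\qquad\rho=N^{3/4},\qquad W=n^3N,\qquad Y=nBW .
\]
In Appendices~\ref{sec:density}--\ref{sec:lower}, all implied constants are absolute. A quantity is \emph{negligible} if it is $e^{-\Omega(n^2)}$. This property survives multiplication by $\poly(n)$.

\subsection{The Pattern}

For $y=(u,s)$, let
\[
\Xi=\{(1,1),(-1,1),(0,2)\},\qquad\Gamma(y)=\sum_{\omega\in\Xi}\cos(2\pi\omega\cdot y).
\]
Since $3+2\Gamma=|1+e^{2\pi i(s+u)}+e^{4\pi is}|^2$, we have $\Gamma\ge-3/2$.

\begin{lemma}\label{lem:pattern}
Let $\sigma=1/50$. There are an integer $M=O(R)$ and positive weights $w_z$ such that the function $\Pi=\sum_{z\in M^{-1}\BZ^2}w_z\varphi_\sigma(\cdot-z)$ satisfies
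\[
\Pi(y)=2+\Gamma(y)+\sum_{\omega\in\BZ^2\setminus\{0\}}e_\omega\cos(2\pi\omega\cdot y),
\qquad0\le e_\omega\le2e^{-2\pi^2\sigma^2|\omega|^2},\qquad\sum_\omega e_\omega\le\gamma .
\]
\end{lemma}

\begin{proof}
Let $w(z)=2+\sum_{\omega\in\Xi}e^{2\pi^2\sigma^2|\omega|^2}\cos(2\pi\omega\cdot z)$ and $w_z=w(z)/M^2$. We have $w\ge2+\Gamma-0.1>0$. The function $\Pi$ is $\BZ^2$-periodic, and its Fourier coefficient at $\omega$ is
\[
e^{-2\pi^2\sigma^2|\omega|^2}\sum_{\omega'\equiv\omega\ (\mathrm{mod}\ M)}\widehat w(\omega').
\]
The coefficients $\widehat w$ are even, lie in $[0,2]$, and are supported on $\{0\}\cup\pm\Xi$. These seven vectors are distinct modulo $M$ when $M\ge5$. So at these vectors, $\Pi$ has the same coefficients as $2+\Gamma$. Every other coefficient $e_\omega$ obeys the stated bound, and vanishes unless $|\omega|\ge M-2$. Their sum is at most $\gamma$ when $M$ is a large enough multiple of $R$.
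\end{proof}

Define
\[
\Psi=\one_{[-N,N]^2}*\varphi_\rho,\qquad S=\Psi\cdot(\Pi+1+5\gamma).
\]
Outside $[-2N,2N]^2$, both the values and the integral of $\Psi$ are negligible. On the square $Q=[-0.9N,0.9N]^2$, the function $1-\Psi$ is negligible. Therefore
\begin{equation}\label{eq:S}
0\le S\le6.5\ \text{ everywhere},\qquad|S-3-\Gamma|\le6\gamma\ \text{ on }Q .
\end{equation}

\subsection{Strips and Bumps}

The density lives on a plane with coordinates $(u,x)$. We place the integer point $p=(a,b)$ at $(u_p,x_p)=(b/B,Wa)$. The \emph{frame} of a line $(v,c)$ is the coordinate system
\[
(u,s),\qquad s=x+vBWu-Wc .
\]
This change of coordinates is affine and preserves area. It therefore preserves Gaussian sums, masses and $L^1$ distances. At the place of the point $(a,b)$ we have $s=W(a+vb-c)$.

We now repeat the line system periodically.
\begin{itemize}
\item A \emph{strip} is a line $(v,c+iB)$ with $(v,c)\in\cL$ and $i$ an integer, $|i|\le2nN$. We call it a copy of $(v,c)$. For a strip $\ell$, let $S_\ell$ be the function that equals $S$ in the frame of $\ell$.
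\item A \emph{cell} is a pair of integers $(i,j)$ with $|i|\le nN$ and $|j|\le N/2$. Its \emph{sites} are the points $(a+iB,b+jB)$ with $(a,b)\in\cP$.
\end{itemize}
If the site $(a+iB,b+jB)$ lies on a copy of $(v,c)$, then $a+vb\equiv c\pmod B$. Both sides lie in $[0,B)$, so they are equal. Hence the site lies on exactly $r$ strips, namely
\begin{equation}\label{eq:copies}
\big(v,\;c+(i+vj)B\big)\qquad\text{for the lines }(v,c)\in\cL\text{ through }(a,b).
\end{equation}

For a site $p$, define in the coordinates $(u,x)$
\[
K_p=\Big\{|u-u_p|\le\frac N{4Y},\ |x-x_p|\le\frac N2\Big\},\qquad
\Sigma_0=\frac{\rho^2}{16}\diag(Y^{-2},1),\qquad
\Delta_p=\frac12\one_{K_p}*\varphi_{\Sigma_0}.
\]
The rectangles $K_p$ are pairwise disjoint. Finally, let
\[
F=\sum_{\text{strips }\ell}S_\ell-\sum_{\text{sites }p}\Delta_p,\qquad Z=\int F,\qquad f=F/Z .
\]

\begin{lemma}\label{lem:host}
Let $\ell$ be a strip and $T$ a set of sites on $\ell$. In the frame of $\ell$, the function $(1+5\gamma)\Psi-\sum_{p\in T}\Delta_p$ is a $\Sigma_1$-mixture, where $\Sigma_1\prec\rho^2I$ and $\sqrt{\det\Sigma_1}=\rho^2/(16Y)$.
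\end{lemma}

\begin{proof}
Let $\Sigma_1$ be $\Sigma_0$ written in the frame. The determinant is unchanged, and the trace is at most $3\rho^2/16$ because $vBW\le Y$. So $\Psi=\Psi'*\varphi_{\Sigma_1}$, where $\Psi'=\one_{[-N,N]^2}*\varphi_{\rho^2I-\Sigma_1}$. For $p\in T$, the set $K_p$ lies in $[-3N/4,3N/4]^2$ in the frame, and there $\Psi'\ge1/2$. Hence $(1+5\gamma)\Psi'-\frac12\sum_{p\in T}\one_{K_p}\ge0$.
\end{proof}

Assigning each site to one of its strips shows that $F\ge0$ and $1\le Z\le\poly(n)$. So $f$ is a density. The next lemma contains what we need to know about its shape. Let
\[
\cX=\{u\in\BR:\dist(mBu,\BZ)\le3n^{-3}\text{ for some }m\in[n]\}.
\]
This set has period $1$ and measure at most $6n^{-2}$ per period. It contains the values of $u$ at which strips cross.

\begin{lemma}\label{lem:shape}
The function $F$ is at most $7n$ and is $\poly(n)$-Lipschitz. Moreover:
\begin{enumerate}
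\item In the frame of any strip, $\int_{u_0}^{u_0+1}F(u,s)\,du\le7$ for all $u_0,s\in\BR$.
\item In the frame of any strip, $|F-3-\Gamma|\le7\gamma+7n\one_\cX(u)$ on $Q$.
\item For every site $p$ and all $|s|\le0.4N$, the value of $F$ at $(u,x)=(u_p,x_p+s)$ is at most $r\big(3+\Gamma(u_p,s)+7\gamma\big)-1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $(u,s)$ and $(u,s')$ are the frames of the strips $(v,c)$ and $(v',c')$, then
\begin{equation}\label{eq:frames}
s'=s+W\big((v'-v)Bu+c-c'\big).
\end{equation}
The second strip is negligible unless $|s'|\le2N$. So at any point at most one strip of each slope is not negligible, and $F\le7n$. The gradient of $S$ is $O(1)$, the gradient of $\Delta_p$ is $O(Y)$, and each frame distorts lengths by $O(Y)$. This gives the Lipschitz bound.

For (1), the strips of slope $v$ contribute at most $6.5$, up to a negligible error. By \eqref{eq:frames}, those of another slope $v'$ are negligible outside a $4N/W=4n^{-3}$ fraction of the interval. So all other slopes together contribute $O(n^{-2})$.

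For (2), the claim is trivial when $u\in\cX$. Let $(u,s)\in Q$ with $u\notin\cX$. By \eqref{eq:frames}, every other strip has $|s'|\ge3N-0.9N$, and is negligible. Every site has $Bu_p\in\BZ$, so $|u-u_p|\ge3n^{-3}/B\ge3N/Y$, and $\Delta_p$ is negligible too. Now apply \eqref{eq:S}.

For (3), the given point has coordinates $(u_p,s)\in Q$ in the frames of all $r$ strips through $p$. For any other strip, $|s'|\ge W-0.4N$. Finally, $\Delta_p$ is negligibly close to $1/2$ at this point.
\end{proof}

\section{From a Cover to a Mixture}\label{sec:upper}

\begin{proposition}\label{prop:upper}
There is a GMM $g$ with $O(nN^3\cdot\opt\cdot\log r)$ components such that $\TV(f,g)\le2^{-n}$.
\end{proposition}

Say that a function has \emph{cost} $K$ if it is at negligible $L^1$ distance from a Gaussian sum with at most $K$ terms. The next two lemmas give the two representations of a strip.

\begin{lemma}[Needles]\label{lem:cheap}
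The function $S$ has cost $O(n^8N^{5/4})$.
\end{lemma}

\begin{proof}
Let $L_\omega(y)=1+\gamma+\cos(2\pi\omega\cdot y)$. By Lemma~\ref{lem:pattern},
\[
\Pi+1+5\gamma=\sum_{\omega\in\Xi}L_\omega+\sum_{\omega\ne0}e_\omega L_\omega+c_0,
\qquad c_0=2\gamma-(1+\gamma)\sum_\omega e_\omega\ge0 .
\]
The terms with $|\omega|>n$ contribute a negligible amount to $S$. Choose $\tau$ with $e^{2\pi^2\tau^2}=1+\gamma$, so that $\tau\ge1/n$. Then
\[
L_\omega(y)=(1+\gamma)\int(1+\cos2\pi t)\,\psi_\tau(\omega\cdot y-t)\,dt .
\]
By Fact~\ref{fact:product}, $\Psi L_\omega$ is a $\Sigma$-mixture with $\Sigma^{-1}=\tau^{-2}\omega\omega^\top+\rho^{-2}I$. For $|\omega|\le n$ we have $\|\Sigma\|\le\rho^2$ and $1/\sqrt{\det\Sigma}\le2n^2/\rho$. Lemma~\ref{lem:discretize} with $U=[-2N,2N]^2$ shows that $\Psi L_\omega$ has cost $O(n^6N^2/\rho)$. In the same way, $c_0\Psi$ has cost $O(n^4N^2/\rho^2)$. Sum over the $O(n^2)$ values of $\omega$.
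\end{proof}

\begin{lemma}[Lattice]\label{lem:paid}
Let $\ell$ be a strip and $T$ a set of sites on $\ell$. Then $S_\ell-\sum_{p\in T}\Delta_p$ has cost $5M^2N^2+O(n^9N^{7/4})$.
\end{lemma}

\begin{proof}
Work in the frame of $\ell$. Write $\Pi=\Pi_{\rm in}+\Pi_{\rm out}$, where $\Pi_{\rm in}$ consists of the terms with $\|z\|_\infty\le N-2n\rho$. Then
\[
S_\ell-\sum_{p\in T}\Delta_p=\Psi\Pi_{\rm in}+\Psi\Pi_{\rm out}+\Big((1+5\gamma)\Psi-\sum_{p\in T}\Delta_p\Big).
\]
The first summand is at negligible distance from $\Pi_{\rm in}$, which is a Gaussian sum with at most $5M^2N^2$ terms.

By Fact~\ref{fact:product}, the second summand is a $(\sigma^{-2}+\rho^{-2})^{-1}I$-mixture. It has negligible mass outside $U=\{y:|\,\|y\|_\infty-N|\le3n\rho\}$. By Lemma~\ref{lem:discretize}, it has cost $O(n^5N\rho)$.

The third summand is described by Lemma~\ref{lem:host}, and has negligible mass outside $[-2N,2N]^2$. Since $Y\le n^5N$, Lemma~\ref{lem:discretize} gives it cost $O(n^4N^2Y/\rho^2)=O(n^9N^{3/2})$.
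\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $A\subset\cL$ be a cover of size $\opt$. By \eqref{eq:copies}, we can assign each site to a strip through it that is a copy of a line in $A$. Apply Lemma~\ref{lem:paid} to all copies of lines in $A$, with their assigned sites. Apply Lemma~\ref{lem:cheap} to all other strips. Each line has at most $5nN$ copies, and $|\cL|\le n$. So $F$ has cost
\[
25M^2nN^3\cdot\opt+O(n^{11}N^{11/4}).
\]
Here $M^2=O(\log r)$ and $n^{11}N^{11/4}=N^3$. Normalizing the resulting Gaussian sum keeps the error negligible, because $Z\ge1$.
\end{proof}

\section{From a Mixture to a Cover}\label{sec:lower}

\begin{proposition}\label{prop:lower}
There is $\alpha=n^{-O(1)}$ such that every GMM $g_0$ with $\TV(f,g_0)\le\alpha$ has $\Omega(nN^3\cdot\opt/\log^2r)$ components.
\end{proposition}

We first pass from $L^1$ to $L^\infty$. Let $g_0$ have $K$ components, and let $g=Z\,g_0*\varphi_\eta$. This is a Gaussian sum with $K$ terms. Since $F$ is $\poly(n)$-Lipschitz,
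\[
\|g-F\|_\infty\le\|Zg_0-F\|_1\|\varphi_\eta\|_\infty+\|F*\varphi_\eta-F\|_\infty\le\frac{\alpha Z}{\pi\eta^2}+\poly(n)\cdot\eta .
\]
We choose $\eta$ and then $\alpha$, both of the form $n^{-O(1)}$, so that $\|g-F\|_\infty\le\gamma$. By Lemma~\ref{lem:shape}, we have $g\le8n$ everywhere, and in the frame of any strip,
\begin{align}
\int_{u_0}^{u_0+1}g(u,s)\,du&\le8&&\text{for all }u_0,s,\label{eq:avg}\\
|g-3-\Gamma|&\le8\gamma+7n\one_\cX(u)&&\text{on }Q.\label{eq:local}
\end{align}
We will also use that, by Fact~\ref{fact:poisson} and the measure of $\cX$, for every $u_0$,
\begin{equation}\label{eq:cross}
7n\int_\cX\psi_{4R}(u-u_0)\,du\le84/n\le\gamma .
\end{equation}

\subsection{Short Terms and Needles}

Fix a slope $v$ of $\cL$. The frames of the strips of slope $v$ differ by translations. So a term $h$ of $g$ has the same covariance $\Sigma$ in all of them. For a point $y_0=(u_0,s_0)$, let $\kappa=\varphi_{4R}(\cdot-y_0)$ be the \emph{window} at $y_0$. The product $h\kappa$ is a multiple of a Gaussian density with covariance
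\[
\Sigma'=\big(\Sigma^{-1}+(4R)^{-2}I\big)^{-1},
\]
which does not depend on $y_0$.

\begin{defn}
With respect to the slope $v$, the term $h$ is:
\begin{itemize}
\item \emph{short} if $\Sigma\preceq16R^2I$, or equivalently $\Sigma'\preceq8R^2I$;
\item \emph{aligned} with $\omega\in\Xi$ if $\omega^\top\Sigma'\omega<R^2$;
\item a \emph{needle} if it is aligned with some $\omega\in\Xi$ and is not short.
\end{itemize}
Let $g_v^{\rm sh}$ be the sum of the short terms, and $g_v^{\rm nd}$ the sum of the needles. A point $y_0$ is \emph{clean} for $v$ if $(g_v^{\rm sh}*\varphi_{4R})(y_0)\le\gamma$, where the convolution is taken in a frame of slope $v$.
\end{defn}

\begin{lemma}\label{lem:needles}
A needle is aligned with exactly one $\omega\in\Xi$, and it has $\Sigma'_{uu}\ge R^2$. No term is a needle for two different slopes.
\end{lemma}

\begin{proof}
Suppose that two of the four linear forms $u$, $s+u$, $s-u$, $2s$ have standard deviation below $R$ under $\Sigma'$. Then $u$ and $s$ both have standard deviation at most $2R$. So $\Sigma'$ has trace at most $8R^2$, and the term is short. This proves the first sentence.

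Let $h$ be a needle for $v$. For a displacement vector $e$, let $\|e\|_h^2=e^\top\Sigma^{-1}e$. This norm does not depend on the coordinates used. We have
\[
\min_t\Big(\|(1,t)\|_h^2+\frac{1+t^2}{16R^2}\Big)=\frac1{\Sigma'_{uu}}\le\frac1{R^2}.
\]
So some vector $(1,t)$ in the frame, with $|t|\le4$, has norm at most $1$. In the coordinates $(u,x)$, this vector is $(1,t-vBW)$.

If $h$ is also a needle for $v'\ne v$, subtract the two vectors obtained in this way. This shows that $e=(0,1)$, which is the same vector in all frames, has $\|e\|_h\le2/(W-8)$. Hence $e^\top(\Sigma')^{-1}e\le R^{-2}$. By Cauchy--Schwarz, $\omega^\top\Sigma'\omega\ge(\omega\cdot e)^2R^2\ge R^2$ for every $\omega\in\Xi$. So $h$ is not aligned with any $\omega$, a contradiction.
\end{proof}

The main lemma says that near a clean point, needles carry the full height of the strip. This holds for \emph{every} nearby value of $u$, including the values at which other strips cross.

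\begin{lemma}\label{lem:flux}
In the frame of a strip of slope $v$, let $y_0=(u_0,s_0)\in[-N/2,N/2]^2$ be clean for $v$. Define
\[
D(u)=\int g_v^{\rm nd}(u,s)\,\psi_{4R}(s-s_0)\,ds .
\]
Then $D(u_1)\ge3-O(\sqrt{\gamma R})$ whenever $|u_1-u_0|\le1$.
\end{lemma}

\begin{proof}
Let $\kappa$ be the window at $y_0$. For $\omega=(\omega_1,\omega_2)\in\Xi$, consider integration along the troughs of $\cos(2\pi\omega\cdot y)$:
\[
\Phi_\omega(G)=\frac1{\omega_2}\sum_{j\in\BZ}\int G\Big(u,\frac{j+1/2-\omega_1u}{\omega_2}\Big)\,du .
\]
If $G$ is the density of a random vector $X$, then $\Phi_\omega(G)$ is the sum over $\BZ+1/2$ of the density of $\omega\cdot X$. So by Fact~\ref{fact:poisson},
\begin{equation}\label{eq:transversal}
\Phi_\omega(h\kappa)\ge(1-\gamma)\int h\kappa\qquad\text{for every term $h$ that is not aligned with }\omega .
\end{equation}

\medskip\noindent\emph{Step 1: the averages of $g$.}
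We claim that
\begin{equation}\label{eq:averages}
\int g\kappa\ge3-O(\gamma)\qquad\text{and}\qquad\Phi_\omega(g\kappa)\le2+O(\gamma).
\end{equation}
For $\xi\in\BZ^2$, the integral $\int\kappa(y)e^{2\pi i\xi\cdot y}dy$ has modulus $e^{-32\pi^2R^2|\xi|^2}$. So $\int(3+\Gamma)\kappa=3+O(\gamma)$. By Poisson summation,
\[
\Phi_\omega\big(\kappa e^{2\pi i\xi\cdot y}\big)=\sum_{m\in\BZ}(-1)^m\int\kappa(y)e^{2\pi i(\xi+m\omega)\cdot y}\,dy .
\]
Up to $O(\gamma)$, this equals $1$ if $\xi=0$, equals $-1$ if $\xi=\pm\omega$, and equals $0$ if $\xi$ is not parallel to $\omega$. So $\Phi_\omega((3+\Gamma)\kappa)=2+O(\gamma)$.

Now replace $3+\Gamma$ by $g$, using \eqref{eq:local}. The error $8\gamma$ changes both functionals by $O(\gamma)$. So does the error $7n\one_\cX(u)$, by \eqref{eq:cross}; for $\Phi_\omega$ we first sum over $j$ using Fact~\ref{fact:poisson}. The region outside $Q$ contributes a negligible amount, since $g\le8n$ and this region is at distance at least $0.4N$ from $y_0$. This proves \eqref{eq:averages}.

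\medskip\noindent\emph{Step 2: almost all the mass in the window is in needles.}
By \eqref{eq:transversal} and \eqref{eq:averages}, the terms not aligned with $\omega$ contribute at most $2+O(\gamma)$ to $\int g\kappa$. So the terms aligned with $\omega$ contribute at least $1-O(\gamma)$. Sum this over the three choices of $\omega$. Each needle is counted once, by Lemma~\ref{lem:needles}, and each short term at most three times. Since $y_0$ is clean, $\int g_v^{\rm sh}\kappa\le\gamma$. Therefore
\[
\int D(u)\psi_{4R}(u-u_0)\,du=\int g_v^{\rm nd}\kappa\ge3-O(\gamma).
\]

On the other hand, every $\omega\in\Xi$ has $\omega_2\ne0$, so $\int\Gamma(u,s)\psi_{4R}(s-s_0)\,ds=O(\gamma)$ for all $u$. By \eqref{eq:local} and $g_v^{\rm nd}\le g$, we get $D(u)\le3+O(\gamma)+7n\one_\cX(u)$ for $|u|\le0.9N$. Also, $D\le8n$ everywhere. By \eqref{eq:cross}, the integral of $(D-3)_+$ against $\psi_{4R}(u-u_0)$ is $O(\gamma)$. Combining this with the previous display gives
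\begin{equation}\label{eq:deficit}
\int\big(3-D(u)\big)_+\,\psi_{4R}(u-u_0)\,du=O(\gamma).
\end{equation}

\medskip\noindent\emph{Step 3: $D$ is Lipschitz.}
Each needle $h$ contributes to $D$ a multiple of a univariate Gaussian density. Its product with $\psi_{4R}(u-u_0)$ is the $u$-marginal of $h\kappa$, which has variance $\Sigma'_{uu}\ge R^2\ge1$. So the contribution itself has variance greater than $1$. Hence $D=\nu*\psi_1$ for a nonnegative measure $\nu$. By \eqref{eq:avg}, $D$ has integral at most $8$ on every unit interval. So $\nu$ has mass $O(1)$ on every unit interval, and $|D'|=O(1)$.

Suppose that $D(u_1)=3-\beta$ with $0<\beta\le3$. Then $3-D\ge\beta/2$ on an interval of length $\Omega(\beta)$ that lies within distance $2$ of $u_0$. There $\psi_{4R}(u-u_0)=\Omega(1/R)$. By \eqref{eq:deficit}, $\beta^2=O(\gamma R)$.
\end{proof}

\subsection{Counting the Short Terms}

For a cell $(i,j)$, a shift $\xi\in[-N/4,N/4]$ and a line $(v,c)\in\cL$, define the \emph{probe} to be the point with coordinates $(j,\xi)$ in the frame of the strip $(v,c+(i+vj)B)$. Let $A(i,j,\xi)$ be the set of lines $(v,c)\in\cL$ whose probe is not clean for $v$.

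\begin{lemma}\label{lem:cover}
Every set $A(i,j,\xi)$ covers $\cP$.
\end{lemma}

\begin{proof}
Suppose that it misses $(a,b)\in\cP$, and let $p$ be the site $(a+iB,b+jB)$. The $r$ strips \eqref{eq:copies} have distinct slopes and clean probes. On the line $u=u_p$, all their frames agree, with $s=x-x_p$. Also, $|u_p-j|\le1$.

By Lemma~\ref{lem:needles}, the sum of $g_v^{\rm nd}$ over these $r$ slopes is at most $g$. Lemma~\ref{lem:flux} therefore gives, in the coordinates $(u,x)$,
\[
\int g(u_p,x_p+s)\,\psi_{4R}(s-\xi)\,ds\ge3r-O(r\sqrt{\gamma R}).
\]
By Lemma~\ref{lem:shape}(3) and $\|g-F\|_\infty\le\gamma$, the same integral is at most $3r-1/2+O(r\gamma)$. Since $r\sqrt{\gamma R}=O(r^{-1/2}\log^{1/4}r)$, this is a contradiction once $r$ exceeds an absolute constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
There are at least $2nN^2$ cells. So by Lemma~\ref{lem:cover},
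\[
J:=\sum_{(i,j)}\int_{-N/4}^{N/4}|A(i,j,\xi)|\,d\xi\ge nN^3\cdot\opt .
\]
We show that $J=O(R^4K)$, which proves the proposition because $R^4=O(\log^2r)$.

Fix one frame for each slope. The probes of a given slope sweep out disjoint segments of the lines $u=j$, $j\in\BZ$. For nonnegative numbers $t_h$, we have $\one\{\sum_ht_h>1\}\le\sum_h\min(1,t_h)$. Hence
\[
J\le\sum_v\ \sum_{h\text{ short for }v}I_v(h),\qquad
I_v(h)=\sum_{j\in\BZ}\int\min\Big(1,\frac{(h*\varphi_{4R})(j,s)}\gamma\Big)\,ds .
\]

Let $h$ be short for $v$, with mass $w$ and mean $z$. The covariance of $h*\varphi_{4R}$ lies between $16R^2I$ and $32R^2I$, so
\begin{equation}\label{eq:tail}
(h*\varphi_{4R})(y)\le\frac w{R^2}\,e^{-|y-z|^2/(64R^2)} .
\end{equation}
Half of the mass of $h$ lies within distance $8R$ of $z$. By \eqref{eq:avg}, $g$ has mass $O(R^2)$ there. So $w=O(R^2)$. Now use $\min(1,t)\le t^{1/R^2}$ and $1/\gamma=e^{R^2}$. The integrand of $I_v(h)$ is then $O(e^{-|y-z|^2/(64R^4)})$, which gives $I_v(h)=O(R^4)$.

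It remains to handle a term that is short for two or more slopes. By \eqref{eq:frames}, the standard deviation of $u$ under such a term is at most $8R/W$. So $\sqrt{\det\Sigma}\le32R^2/W$. Since $h\le8n$, we get $w=O(nR^2/W)$. By \eqref{eq:tail}, $I_v(h)=O(w/\gamma)$ for each slope $v$ for which $h$ is short. The sum over all these slopes is $O(n^2R^2/(\gamma W))\le1$.

So each of the $K$ terms contributes $O(R^4)$ to $J$.
\end{proof}

\section{Completion of the Analysis}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $C_0\ge1$ be an absolute constant that is valid in both Proposition~\ref{prop:upper} and Proposition~\ref{prop:lower}. Fix a large $r$ with $r/\log^3r>64\Lambda C_0^2$. Map the formula to a pair $(H,t)$ by Theorem~\ref{thm:dgkr}, and then to an $r$-line system by Proposition~\ref{prop:lines}. Build $f$ as in Appendix~\ref{sec:density}, taking $n$ at least the size of the formula. Take $\alpha$ from Proposition~\ref{prop:lower}, and set
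\[
k=\lceil2C_0\,\mu t\,nN^3\log r\rceil .
\]
Assume the event of Proposition~\ref{prop:lines}. If the formula is satisfiable, then $\opt\le2\mu t$, and Proposition~\ref{prop:upper} gives the required $k$-GMM. If it is not, then $\opt\ge\mu rt/16$. By Proposition~\ref{prop:lower}, any GMM within distance $\alpha$ of $f$ then has at least
\[
\frac{\mu rt\,nN^3}{16C_0\log^2r}>\Lambda k
\]
components.

The function $F$ is a sum of $\poly(n)$ explicit products of Gaussian distribution functions and rapidly convergent Fourier series. So it can be evaluated to $\poly(n)$ digits in polynomial time. The constant $Z$ is explicit. Indeed, $\int\Delta_p=N^2/(4Y)$, and $\int S=4N^2(3+5\gamma)$ because the Fourier transform of $\Psi$ vanishes on $\BZ^2\setminus\{0\}$. Finally, $F$ is at most $7n$, is $\poly(n)$-Lipschitz, and has negligible mass outside a square of side $\poly(n)$. So rejection sampling from this square, with each decision based on $\poly(n)$ digits, samples $f$ up to error $2^{-n}$ in time $\poly(n)$. Further digits of a sample are uniform, and can be supplied on request.
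\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to treat $d=2$. For larger $d$, append independent standard normal coordinates to the samples, and project the output onto the first two coordinates. This increases neither the error nor the number of components.

Suppose that a learner with blow-up $\Lambda$ exists. Given a formula, compute $n,k,\alpha,f$ by Theorem~\ref{thm:gap}. Run the learner with parameters $k$ and $\alpha/4$ on samples from $f$, and stop it at its time bound $T$. Reject unless it outputs a $\Lambda k$-GMM $g$. If it does, estimate $\TV(f,g)=\int(f-g)_+$ to within $\alpha/4$, with confidence $0.99$. The integrand is at most $\poly(n)$, so $\poly(n)$ uniform points of the square above suffice. Accept if the estimate is below $2\alpha/3$.

If the formula is unsatisfiable, we accept with probability at most $0.02$. If it is satisfiable and the reduction succeeds, then the samples are within total variation distance $2T\cdot2^{-n}$ of i.i.d.\ samples from a $k$-GMM. So when $T\le2^{n/2}$, with probability $2/3-o(1)$ the output satisfies $\TV(f,g)\le\alpha/4+2^{-n}$. Overall we accept with probability at least $0.6$.

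If $T=\poly(k,1/\alpha)$, this gives $\mathsf{NP}\subseteq\mathsf{BPP}$, and hence $\mathsf{NP}=\mathsf{RP}$. For the second claim, $k/\alpha$ is bounded by a polynomial in the number $m$ of variables of the formula, whose degree depends only on $\Lambda$. For a small enough $c=c(\Lambda)$, we get $T=2^{(4k/\alpha)^c}\le2^{\sqrt m}$ for all large $m$. The procedure then decides 3-SAT in randomized time $2^{O(\sqrt m)}$, which contradicts the randomized Exponential Time Hypothesis.
\end{proof}

\section{Private Learning with Many Components}\label{sec:improper}

\begin{proof}[Proof of Proposition~\ref{prop:improper}]
We obtain error $O(\alpha)$, which suffices after rescaling $\alpha$. As in~\cite{AMN24}, we first find candidate components privately, and then fit a mixture on fresh samples.

\medskip\noindent\emph{Rounding.}
Describe a planar Gaussian by its mean, the standard deviation $\sigma_1$ of $x_1$, the regression slope $\beta$ of $x_2$ on $x_1$, and the standard deviation $\sigma_2$ of $x_2-\beta x_1$. Round $\sigma_1,\sigma_2$ down to powers $\hat\sigma_1,\hat\sigma_2$ of $1+\alpha$. Round $\beta$ down to a multiple $\hat\beta$ of $\alpha\hat\sigma_2/\hat\sigma_1$. Round the means of $x_1$ and $x_2-\hat\beta x_1$ down to multiples of $\alpha\hat\sigma_1$ and $\alpha\hat\sigma_2$.

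Consider the triangular affine map that takes a rounded Gaussian to the standard one. It takes the Gaussians with this rounding to the fixed parameter box $[1,1+\alpha)^2\times[0,\alpha)^3$. So rounding moves a Gaussian by $O(\alpha)$ in total variation. Moreover, the five parameters of the empirical mean and covariance of three samples have a positive density, jointly continuous in its argument and the true parameters. So they have the same rounding as the true Gaussian with probability $\Omega(\alpha^5)$.

\medskip\noindent\emph{Finding candidates.}
Split a first batch of samples into disjoint triples, and round the empirical Gaussian of each triple. The rounding of each component of weight at least $\alpha/k$ occurs with probability $\Omega(\alpha^8/k^3)$. Apply a stability-based histogram~\cite{BNS16}. It is $(\eps,\delta)$-private on any domain, and with probability $0.9$ it estimates all probabilities to within $\zeta$ from $\poly(1/\zeta,1/\eps,\log(1/\delta))$ draws. We obtain a list of $O(k^3/\alpha^8)$ Gaussians that includes all these roundings. Some mixture of the listed Gaussians is within $O(\alpha)$ of the target.

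\medskip\noindent\emph{Fitting the weights.}
Each listed Gaussian is within $\alpha$ in $L^1$ of a function that is constant on the regions cut out by $\poly(1/\alpha)$ lines. All these lines together cut the plane into $\poly(k/\alpha)$ regions $E$. Any two mixtures $g,g'$ of listed Gaussians satisfy
\[
\|g-g'\|_1\le\sum_E|g(E)-g'(E)|+4\alpha .
\]
On a second batch of samples, use the Laplace mechanism to estimate the probabilities of the regions with $\ell_1$ error at most $\alpha$, with probability $0.9$. By linear programming, find the mixture of listed Gaussians whose region probabilities are closest to the estimate in $\ell_1$. By the displayed inequality, it is within $O(\alpha)$ of the target. The two batches are disjoint, so the whole algorithm is $(\eps,\delta)$-private.
\end{proof}

\end{document}
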